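# A least-squares proof of the equivalence of two formulations for the elementary shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two strong formulations for the Elementary Shortest Path Problem (ESPP) rely, respectively, on generalized cutset inequalities and on multicommodity flows. Taccari proved that their linear programming relaxations coincide in the space of the arc variables. We give a short, self-contained proof of this theorem in its original setting: a loopless directed graph with no arc entering the origin or leaving the destination. For each commodity, we minimize the sum of the squared violations of the flow balance equations. Either the minimum is zero, or the nodes with unmet demand form a violated cutset. The least-squares device is known from network flow theory. Here it replaces projection cones, duality, the max-flow min-cut theorem and augmenting paths.

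*Keywords:* integer programming, elementary shortest path, extended formulations, generalized cutset inequalities, least squares

## 1. Introduction

Given a directed graph with arc costs of any sign, and two of its nodes $s$ and $t$, the Elementary Shortest Path Problem (ESPP) asks for a cheapest $s$-$t$ path that repeats no node. An integer programming model for it has to rule out subtours. One option is the exponential family of generalized cutset inequalities (*GCS*), used by Jepsen et al. [9] and by Drexl and Irnich [3]. Another is the compact multicommodity-flow formulation (*MCF*) of Ibrahim et al. [8].

The main polyhedral result of Taccari [14, Theorem 5] states that the linear programming (LP) relaxation of *MCF* projects exactly onto that of *GCS*. The proof writes the flow constraints in matrix form, decomposes the projection cone, takes its generators from Padberg and Sung [12], and sorts out the resulting inequalities case by case.

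The simplest alternative known to us is to apply the max-flow min-cut theorem [4] to each commodity. This is the standard way of comparing cut and flow models: see Goemans and Myung [7] for Steiner trees, and Bökler et al. [2, Proposition 3] for longest induced paths. It is brief because the only difficult step, the existence of the flow, is left to the cited theorem, or equivalently to Gale's feasibility theorem [6]. The textbook proofs of that step use residual graphs and augmenting paths.

In this article we prove the whole equivalence, existence of the flow included, by changing the flow on a single arc. The only outside fact we need is that a continuous function attains its minimum on a nonempty compact set.

The underlying idea has several precedents. The proof of Hoffman's circulation theorem in Schrijver [13, Theorem 11.2] minimizes the sum of the absolute node imbalances and then searches the residual graph. Awerbuch and Leighton [1] route flows by balancing across single arcs with a quadratic potential. Liu [11] relaxes flow conservation and characterizes feasibility through locally stable pseudoflows. Closest to our key step is the fact that the level sets of a minimum-norm base minimize a submodular function, due to Fujishige [5] and worked out for pseudoflows and cuts by Koepke and Meila [10]. We claim no novelty for this device. Our contribution is the direct proof that it gives for the ESPP, which invokes none of these results.

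Section 2 recalls the two formulations, and Section 3 contains the proof. In Section 4 we compare it with the previous arguments, and Section 5 concludes.

## 2. Integer programming formulations

Let $G=(V,A)$ be a finite directed graph without loops, and let $s,t\in V$ be distinct. The sets of arcs leaving and entering $S\subseteq V$ are $\delta^+(S)$ and $\delta^-(S)$, with braces omitted for single nodes. As in [14], we assume $\delta^-(s)=\delta^+(t)=\emptyset$, and we write $V_s:=V\setminus\{s\}$ and $V_{st}:=V\setminus\{s,t\}$. For a vector $y$ indexed by arcs or by nodes, $y(B)$ is the sum of its entries over $B$.

Both LP relaxations are built on the set $X$ of the vectors $x\in\mathbb R^A$ such that

$$
x(\delta^+(i))-x(\delta^-(i))=\begin{cases}1&\text{if } i=s\\-1&\text{if } i=t\\0&\text{else}\end{cases}\qquad\forall i\in V \tag{1}
$$

$$
x_{ij}\ge 0\qquad\forall (i,j)\in A. \tag{2}
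$$

The upper bounds on the variables and on the node degrees are redundant, as shown in Section 2.3.

### 2.1. Generalized cutset inequalities (GCS)

The polytope $P_{GCS}$ consists of the points $x\in X$ that satisfy

$$
x(\delta^+(S))\ge x(\delta^+(k))\qquad\forall S\subseteq V_{st},\ |S|\ge2,\ \forall k\in S. \tag{3}
$$

Summing (1) over $S\subseteq V_{st}$ gives $x(\delta^+(S))=x(\delta^-(S))$. Hence, on $X$, Constraints (3) are the same as

$$
x(\delta^-(S))\ge x(\delta^-(k))\qquad\forall S\subseteq V_{st},\ \forall k\in S, \tag{4}
$$

where the added case $S=\{k\}$ is an identity.

### 2.2. Multicommodity-flow formulation (MCF)

For each $k\in V_s$, a flow $q^k$ has to carry $z_k$ units from $s$ to $k$ within the capacities $x$. Let us define the demands $b^k_k:=z_k$, $b^k_s:=-z_k$, and $b^k_i:=0$ at all other nodes. The polytope $P_{MCF}$ consists of the triples $(x,z,q)$ with $x\in X$ and

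$$
z_k=x(\delta^-(k))\qquad\forall k\in V_s \tag{5}
$$

$$
0\le q^k_{ij}\le x_{ij}\qquad\forall k\in V_s,\ \forall(i,j)\in A \tag{6}
$$

$$
q^k(\delta^-(i))-q^k(\delta^+(i))=b^k_i\qquad\forall k\in V_s,\ \forall i\in V. \tag{7}
$$

We denote its projection onto the $x$-space by $Proj_x(P_{MCF})$.

### 2.3. Equivalent forms

The following two remarks only serve to match our definitions with those of [14].

**Observation.** The full LP relaxations also include $x(\delta^+(i))\le1$, $x_{ij}\le1$ and $0\le z_k\le 1$. By (5), these are conditions on $x$ alone, so imposing them on both sides preserves any equality between $Proj_x(P_{MCF})$ and $P_{GCS}$. In fact, they hold on all of $P_{GCS}$: we have $x(\delta^+(s))=z_t=1$ and, for $k\in V_{st}$,

$$
z_k=x(\delta^+(k))\le x(\delta^+(V_{st}))\le x(\delta^-(t))=1 .
$$

**Observation.** The proof in [14] replaces the balance equation of commodity $k$ at node $k$ with $q^k(\delta^-(k))=z_k$. The feasible set is the same. Indeed, (5)–(7) give $z_k\le q^k(\delta^-(k))\le x(\delta^-(k))=z_k$. Conversely, the balance at $k$ follows from the balances at the other nodes, because both sides of (7) sum to zero over $V$.

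## 3. Polyhedral results

**Theorem 1** (Taccari [14]). *Let $G$ be a loopless directed graph with $\delta^-(s)=\delta^+(t)=\emptyset$. Then $Proj_x(P_{MCF})=P_{GCS}$.*

*Proof.* Fix $x\in X$ and define $z$ by (5). The commodities do not interact, and commodity $t$ is always routed by $q^t=x$. So it suffices to show, for each $k\in V_{st}$, that (6)–(7) can be solved for this $k$ if and only if (4) holds for this $k$.

We drop the superscript $k$. For $q$ in the box $0\le q\le x$, define the *shortfall* of node $i$ as

$$
e_i:=b_i-q(\delta^-(i))+q(\delta^+(i)),
$$

so that (7) reads $e=0$. Since the arcs inside a set cancel,

$$
e(S)=b(S)-q(\delta^-(S))+q(\delta^+(S))\qquad\forall S\subseteq V. \tag{8}
$$

If some $q$ has $e=0$ and $k\in S\subseteq V_{st}$, then (8) gives $z_k\le q(\delta^-(S))\le x(\delta^-(S))$, which is (4).

Suppose instead that no $q$ has $e=0$. Choose $q$ in the box minimizing $\Phi:=\sum_{i\in V}e_i^2$, and let

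$$
S:=\{i\in V\mid e_i>0\}.
$$

This set is nonempty, since $e\ne0$ and $e(V)=0$. It does not contain $t$, since $e_t=-q(\delta^-(t))\le0$.

The derivative $\partial\Phi/\partial q_{ij}=2(e_i-e_j)$ is negative on the arcs entering $S$ and positive on the arcs leaving $S$. By minimality, the former have $q_{ij}=x_{ij}$ and the latter have $q_{ij}=0$. Thus (8) becomes

$$
0<e(S)=b(S)-x(\delta^-(S)). \tag{9}
$$

In particular $b(S)>0$, which forces $k\in S$, $s\notin S$ and $b(S)=z_k$. Therefore $k\in S\subseteq V_{st}$ and $x(\delta^-(S))<z_k$, so (4) is violated. □

The same computation identifies a most violated inequality. This is the form that Fujishige's level-set property [5] takes for the ESPP.

**Proposition 2.** *Under the assumptions of Theorem 1, let $x\in X$ and $k\in V_{st}$, let $q$ minimize $\Phi$ over the box, and let $S=\{i\mid e_i>0\}$. Then*

$$
\max_{T:\ k\in T\subseteq V_{st}}\big[\,z_k-x(\delta^-(T))\,\big]=e(S),
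$$

*and the maximum is attained by $S$ whenever $S\neq\emptyset$.*

*Proof.* For each such $T$, Equation (8) gives $z_k-x(\delta^-(T))\le e(T)\le e(S)$. If $S\ne\emptyset$, equality holds for $T=S$ by (9). Otherwise it holds for $T=\{k\}$. □

## 4. Comparison with previous proofs

Since the proof of Theorem 1 includes the existence of the flows, we compare it with the other arguments with that step included as well.

The proof in [14] depends on the projection theorem for polyhedra, which is a form of Farkas' lemma, and on the classification of extreme rays in [12]. Neither is needed here, and there is no family of redundant inequalities to discard.

The max-flow argument, written out, starts from a maximum $s$-$k$ flow and builds its residual graph. It then verifies that augmenting along a simple path of forward and backward arcs preserves both the bounds and flow conservation. A cut is obtained from the nodes reachable from $s$. Finally, $t$ has to be excluded from the sink side to obtain an inequality of the form (4).

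Our proof shares with this argument the use of compactness and the summation (8). The residual graph, the augmentation and the reachability argument are all replaced by the sign of $e_i-e_j$, and $t$ is excluded by the sign of $e_t$. Table 1 summarizes the differences.

Table 1: Ingredients of the three proofs.

| | projection [14] | max-flow min-cut | Section 3 |
|---|---|---|---|
| auxiliary object | projection cone | residual graph | shortfall vector |
| key step | classifying extreme rays | augmenting along a path | changing one arc |
| origin of the cut | generators of the cone | reachable nodes | sign of the shortfall |
| result cited or reproved | Farkas' lemma and [12] | max-flow min-cut theorem | none |

The saving comes from the squares. With absolute values, as in [13], a shortfall need not spread to the neighboring nodes, and the cut still has to be found by a graph search.

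**Example 3.** Let $G$ consist of the arc $(s,t)$ and the subtour formed by $(u,v)$ and $(v,u)$, with $x=1$ on all three arcs, and let $k=u$. Every $q$ satisfies $e_s+e_t=-1$ and $e_u+e_v=1$. Hence $q=0$ minimizes $\sum_i|e_i|$, but its set of positive shortfalls is $\{u\}$, for which (4) is not violated. By contrast, $\Phi$ is minimized by $q_{st}=q_{vu}=\frac12$ and $q_{uv}=0$. This gives $e_u=e_v=\frac12$ and $e_s=e_t=-\frac12$, so $S=\{u,v\}$ is exactly the subtour.

## 5. Conclusions

We have shown that the equivalence of the *MCF* and *GCS* relaxations of the ESPP follows from the optimality conditions of one box-constrained least-squares problem per commodity. A minimizer is either a feasible flow or, through the signs of its shortfalls, identifies a most violated cutset inequality for that commodity. We have not studied whether this separation method is competitive in practice with minimum-cut routines.
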